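\documentclass{article}
\usepackage{amsmath,amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{Lemme}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sdim}{\operatorname{sdim}}

\begin{document}

\title{Risk of the least-squares estimator under constraint of $k$-monotony, uniformly in $k$.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\paragraph{Abstract}
We determine the accuracy gained from a constraint of $k$-monotony, with constants that do not depend on $k$. At a spline with $m$ knots in $\{0,\ldots,N\}$, the effective dimension of the least-squares estimator is, up to numerical factors, an explicit function of the knots. Its largest value is of order $m+(1+m/k)\log(1+N/(m+k))$. Adaptation therefore costs one logarithm for every $k$ knots. We obtain an oracle inequality for the estimation of a discrete probability, a matching lower bound, and a risk bound for the completely monotone estimator which is linear in the number of geometric components and requires no separation between them.

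\section{Introduction}

Since the work of Grenander \cite{grenander}, shape constraints have been used to estimate a distribution without any tuning parameter. The constraints of $k$-monotony form a scale which starts with monotony ($k=1$) and convexity ($k=2$) and ends with complete monotony ($k=\infty$). Balabdaoui and Wellner \cite{BW} studied them for densities. For probabilities on $\N$, the cases $k=1$, $k=2$ and $k=\infty$ were treated by Jankowski and Wellner \cite{JW}, Durot et al.\ \cite{durot}, and Balabdaoui and de Fournas-Labrosse \cite{BF}. The least-squares estimators for a general $k$ are due to Giguelay \cite{giguelay}.

These estimators are never further from a $k$-monotone probability, in the $L^2$-norm, than the empirical estimator is. The simulations of \cite{giguelay} show a gain which persists for large samples when the true probability is a spline of order $k$. Since $k$ is chosen by the statistician, and may be selected from the data \cite{GH}, one wants to know the size of this gain as a function of $k$.

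For $k=1$ and a uniform distribution on $N$ points, the risk is reduced by a factor of order $(\log N)/N$ \cite{JW}. In regression with $N$ observations, the monotone and convex least-squares estimators have effective dimension at most of order $m\log(eN/m)$ at a spline with $m$ pieces. This was shown by Chatterjee et al.\ \cite{CGS} and Bellec \cite{bellec}, following Guntuboyina and Sen \cite{GS}. For a fixed higher order, adaptive bounds are given in Giguelay's thesis \cite{these}, by Guntuboyina et al.\ \cite{GLCS} for trend filtering, and by Shen et al.\ \cite{SHH} for a non-convex estimator with a prescribed number of knots. The constants in these bounds are allowed to depend on the order. They cannot compare two values of $k$, and they give nothing for $k=\infty$.

This article treats all orders at once. To every set of knots we attach a number $D_k$, defined by counting knots in intervals. We prove that the statistical dimension of the corresponding tangent cone lies between $cD_k$ and $CD_k$, where $c$ and $C$ are numerical constants (Theorem \ref{th.dim}). Over the sets of $m$ knots in $\{0,\ldots,N\}$, the maximum of $D_k$ has the order of
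\begin{equation}\label{Dbar}
\bar D_k(m,N)=1+m+\Big(1+\frac mk\Big)\log\Big(1+\frac{N}{m+k}\Big).
\end{equation}
Thus the product $m\log N$ of the monotone and convex cases is replaced by the sum $m+\log N$ as soon as $k\geq\min(m,\log N)$. The same quantity governs the estimation of a discrete probability (Theorems \ref{th.oracle} and \ref{th.lower}), and one may let $k$ tend to infinity (Theorem \ref{th.cm}).

The main difficulty is that the usual estimates for splines of order $k$ lose factors exponential in $k$. We use total positivity to bound the risk by \emph{logarithms} of correlations. An exponential loss then costs only $O(k)$ for each block of $k$ knots. It remains to bound these correlations from below wherever the knots are. This is done in Lemma \ref{l.corner}, by the Duduchava--Roch formula and the positivity of the Littlewood--Richardson coefficients.

Several ingredients come from earlier work. The reduction to tangent cones is that of \cite{OH,bellec}. Doubling the knots is classical for Chebyshev systems \cite{KS}. Slawski and Hein \cite{SH} showed that positive correlations regularize non-negative least squares. The number of knots needed to build a localized spline also explains the phase transition of \cite{SHH}. The links between Toeplitz minors, Schur functions and the Duduchava--Roch formula are developed in \cite{BD,GT}.

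Section \ref{s.knots} defines $D_k$. The results on discrete probabilities are stated in Section \ref{s.proba}, and those on the Gaussian model in Section \ref{s.gauss}. All proofs are in Section \ref{s.proofs}.

\section{Splines and their knots}\label{s.knots}

The letters $c$ and $C$ denote positive numerical constants, which may change from line to line and \emph{never depend on $k$}. We write $a\asymp b$ when $cb\leq a\leq Cb$. The norm of $L^2(\N)$ is $\|\cdot\|$, the projection on a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $\delta_i$ is the Dirac sequence at $i$.

Let $k\geq1$ and $\Delta f(i)=f(i+1)-f(i)$. A sequence $f$ is $k$-monotone if $(-1)^k\Delta^kf\geq0$ on $\N$. Its knots are the points where this inequality is strict, and $s_f$ is the maximum of its support. As in \cite{giguelay}, $\mathcal S^k$ is the set of summable $k$-monotone sequences and $\mathcal P^k$ is the set of $k$-monotone probabilities. These sets decrease with $k$. Consider the splines
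\[
\bar Q^k_t(i)=\binom{t-i+k-1}{k-1}\mathbb I_{\{i\leq t\}},\qquad Q^k_t=\bar Q^k_t/\|\bar Q^k_t\|_1 .
\]
They satisfy $(-1)^k\Delta^k\bar Q^k_t=\delta_t$, and $\mathcal P^k$ is the set of mixtures of the $Q^k_t$, $t\in\N$ (Lef\`evre and Loisel \cite{LL}).

\subsection*{Definitions}

Let $N\in\N$ and $S\subset\{0,\ldots,N\}$.
\begin{itemize}
\item Cover $S$ by disjoint \emph{pairs} $\{s,s+1\}$, where $s$ is at each step the smallest point of $S$ not yet covered. Let $\bar S$ be the union of these pairs, intersected with $\{0,\ldots,N\}$. Put $Z=\bar S\cup\{-1,-2,\ldots\}$.
\item For $t\in\Z$, let $d(t)$ be the smallest integer $d$ such that the open interval $(t-d,t+d)$ contains at least $k$ points of $Z$.
\item Put
\[
\Lambda=\sum_{t=0}^N\frac1{d(t)},\qquad D_k(S,N)=1+|S|+\Lambda .
\]
\item If $q\in\mathcal P^k$ has a finite support and $S$ is its set of knots, put $D_k(q)=D_k(S,s_q+1)$.
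\end{itemize}
The function $d$ is $1$-Lipschitz, and $k/2\leq d(t)\leq t+k+1$ for $t\geq-1$.

\begin{Prop}\label{p.D}
Let $0\leq m\leq N+1$.
\begin{enumerate}
\item For every $S$, $\Lambda\geq\frac12\log(1+N/k)$.
\item $\max_{|S|=m}D_k(S,N)\asymp\bar D_k(m,N)$.
\item Let $k\geq3$, $N,m\geq1$ and $0<\kappa\leq1$. If $S$ consists of $m$ points at mutual distances at least $\kappa N/m$, then $D_k(S,N)\leq C\big(m/\kappa+\log(1+N/k)\big)$.
\end{enumerate}
\end{Prop}

The proof is in Section \ref{pf.D}. By the first two points, if $k\geq\min(|S|,\log(N+2))$, then
\begin{equation}\label{additive}
D_k(S,N)\asymp1+|S|+\log(1+N/k),
\end{equation}
whatever the positions of the knots.

\section{Risk of the least-squares estimators of a discrete probability}\label{s.proba}

Let $X_1,\ldots,X_n$ be independent with an arbitrary distribution $p$ on $\N$, and let $\tilde p$ be their empirical distribution. Put
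\[
v=\max(\|p\|_\infty,1/n).
\]
The estimators $\hat p$ and $\hat p^*$ of \cite{giguelay} minimize $\|f-\tilde p\|$ over $\mathcal P^k$ and $\mathcal S^k$ respectively. These sets are not closed in $L^2(\N)$, but a minimizer over a set is also a minimizer over its closure. We therefore regard the estimators as the projections of $\tilde p$ on the closures.

\subsection{An oracle inequality}

\begin{Theo}\label{th.oracle}
For all $k,n\geq1$, every probability $p$, and every $q\in\mathcal P^k$ with finite support,
\[
\E\|\hat p-p\|^2\leq\|q-p\|^2+\frac{Cv}{n}\Big(D_k(q)+\log\frac1v\Big).
\]
The same inequality holds for $\hat p^*$.
\end{Theo}

Suppose that $p$ is $k$-monotone, with $m$ knots and $s_p=N$. Then $p(0)\geq k/(N+k)$, so that $\log(1/v)\leq2D_k(p)$. For $n\geq1/p(0)$ we obtain
\begin{equation}\label{wellspec}
n\,\E\|\hat p-p\|^2\leq Cp(0)D_k(p)\leq Cp(0)\bar D_k(m,N).
\end{equation}
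For the empirical estimator, $n\,\E\|\tilde p-p\|^2=1-\|p\|^2$.

\subsection{A matching lower bound}

When $m>N/k$, the right-hand side of \eqref{wellspec} is no better than the risk of $\tilde p$. For all other values of $m$ it is attained.

\begin{Theo}\label{th.lower}
Let $k\geq1$ and $1\leq m\leq N/k$. There exists $p\in\mathcal P^k$, with at most $m$ knots and $s_p=N$, such that
\[
\liminf_{n\to\infty}n\,\E\|\hat p-p\|^2\geq c\,p(0)\bar D_k(m,N).
\]
The same inequality holds for $\hat p^*$.
\end{Theo}

For $m=1$ this probability is necessarily $Q^k_N$, the distribution used in the simulations of \cite{giguelay}. Hence, for $N\geq k$ and $n$ large, the ratio between the risks of $\hat p$ and $\tilde p$ at $Q^k_N$ has the exact order $(k/N)\log(1+N/k)$.

\subsection{The completely monotone case}

Let $\hat p^\infty$ be the projection of $\tilde p$ on $\bigcap_k\overline{\mathcal S^k}$, which is the cone of completely monotone sequences of $L^2(\N)$. Least-squares estimation under this constraint was studied in \cite{BF}.

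\begin{Theo}\label{th.cm}
Let $q$ be a mixture of $m$ geometric distributions on $\N$ whose means are at most $\mu$. For every probability $p$ and every $n\geq1$,
\[
\E\|\hat p^\infty-p\|^2\leq\|q-p\|^2+\frac{Cv}n\Big(m+\log(1+\mu)+\log\frac1v\Big).
\]
\end{Theo}

When $p=q$, the last logarithm is at most $\log(1+\mu)$. The components may be arbitrarily close and their weights arbitrarily small. Zhang and Volgushev \cite{ZV} obtained parametric rates without separation for the maximum likelihood estimator of Gaussian and Poisson mixtures, with a constant depending on the number of components. In Theorem \ref{th.cm} this dependence is linear.

\section{Least-squares estimation of a $k$-monotone sequence in Gaussian noise}\label{s.gauss}

When the noise has a constant variance, $D_k$ gives the right order for \emph{each} set of knots. Identify $\R^{N+1}$ with the sequences supported in $\{0,\ldots,N\}$, and put
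\[
T(S,N)=\Big\{\sum_{t=0}^Na_t\bar Q^k_t\;:\;a_t\geq0\text{ for all }t\notin S\Big\}.
\]
Then $K=T(\emptyset,N)$ is the cone of $k$-monotone sequences of $\R^{N+1}$. Its tangent cone at a sequence with set of knots $S$ is $T(S,N)$. The statistical dimension of a cone $T$ is $\sdim T=\E\|\Pi_T\xi\|^2$, where $\xi$ is a standard Gaussian vector \cite{ALMT}.

\begin{Theo}\label{th.dim}
For all $k\geq1$, $N\geq0$ and $S\subset\{0,\ldots,N\}$,
\[
c\,D_k(S,N)\leq\sdim T(S,N)\leq C\,D_k(S,N).
\]
Moreover, if $m=|S|\leq k/4$,
\[
\sdim T(S,N)\leq2m+C\Big(1+\frac{m^2}k+\log\Big(1+\frac Nk\Big)\Big).
\]
\end{Theo}

When $\log N\ll m\ll k$, the second bound is $(2+o(1))m$. This is the number of parameters, weights and positions, of a spline with $m$ free knots.

The theorem also covers the cone defined by $(-1)^k\Delta^kf(t)\geq0$ for $0\leq t\leq N-k$ only, which is the cone of convex regression when $k=2$. It suffices to add the points $N-k+1,\ldots,N$ to $S$. By \eqref{additive}, the statistical dimension of this cone is of order $k+\log(1+N/k)$ for all $N\geq k$.

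\begin{cor}\label{c.reg}
Let $\theta\in K$ have set of knots $S$, and let $\hat\theta=\Pi_K(\theta+\sigma\xi)$. Denote by $m(f)$ the number of knots of $f\in K$.
\begin{enumerate}
\item $\displaystyle\sup_{\sigma>0}\sigma^{-2}\E\|\hat\theta-\theta\|^2=\lim_{\sigma\to0}\sigma^{-2}\E\|\hat\theta-\theta\|^2\asymp D_k(S,N)$.
\item If $k\geq\log(N+2)$, then for every $\sigma>0$,
\[
\frac{\E\|\hat\theta-\theta\|^2}{\sigma^2}\leq\E\,m(\hat\theta)\asymp1+\log\Big(1+\frac Nk\Big)+\inf_{q\in K}\Big\{\frac{\|q-\theta\|^2}{\sigma^2}+m(q)\Big\}.
\]
\end{enumerate}
\end{cor}

\section{Proofs}\label{s.proofs}

The lemmas used below are stated and proved in Section \ref{s.lemmas}.

\subsection{Notation and preliminary facts}

\paragraph{Splines.}
For $t,i\in\Z$ let $g_t(i)=\binom{t-i+k-1}{k-1}\mathbb I_{\{i\leq t\}}$. Unless otherwise stated, sequences are restricted to $\N$, where $g_t=\bar Q^k_t$ for $t\geq0$ and $g_t=0$ for $t<0$. If $o$ and $t=o+kw$ are integers and $w\geq1$, then
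\begin{equation}\label{shape}
\sum_{i>o}g_t(i)=w\,g_t(o),\qquad g_t(i)\geq\tfrac12g_t(o)\quad\text{for }o\leq i\leq o+w/2 .
\end{equation}
The equality follows from Pascal's rule. The inequality holds because $g_t(i+1)/g_t(i)=1-\frac{k-1}{t-i+k-1}\geq1-\frac1w$ in this range.

\paragraph{Blocks.}
Given $S$ and $N$, put $m=|S|$, $r=|\bar S|\leq2m$ and $J=1+\lfloor r/k\rfloor$. Let $y_0=-1$ and $y_J=N+1$. For $0<j<J$, let $y_j$ be the $(jk)$-th smallest point of $\bar S$. Each open interval $(y_{j-1},y_j)$ contains at most $k-1$ points of $Z$. Put $L_j=y_j-y_{j-1}$ and
\[
\Theta=\sum_{j=1}^J\Big[\log\Big(1+\frac{L_j}{d(y_{j-1})}\Big)+\log\Big(1+\frac{L_j}{d(y_j)}\Big)\Big].
\]
We have
\begin{equation}\label{theta}
\Theta\leq2\Lambda+4,\qquad\Lambda\leq3\Theta+J .
\end{equation}
Indeed $d(y\pm i)\leq d(y)+i$, so that $\sum_{i=0}^{L-1}1/d(y\pm i)\geq\log(1+L/d(y))$. This gives the first inequality. For the second, let $y_{j-1}<t<y_j$ and let $y$ be the endpoint nearest to $t$. Then $d(t)>|t-y|$ and $d(t)\geq d(y)-|t-y|$. Hence $3d(t)\geq d(y)+|t-y|$, and we sum over $t$.

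\paragraph{Residual splines.}
Let $\nabla H(i)=H(i)-H(i-1)$ and $e_x=\nabla^k\delta_x$ for $x\in\N$. Then $\langle f,e_x\rangle=(-1)^k\Delta^kf(x)$, so that $\langle g_t,e_x\rangle=\mathbb I_{\{t=x\}}$. Moreover
\[
A(x,y):=\langle e_x,e_y\rangle=(-1)^{x-y}\binom{2k}{k+x-y}.
\]
For $U\subset\N$ and $t\in U$, let $u_t$ be the projection of $g_t$ on the closed span of $\{e_x:x\in U\}$. Put
\[
\bar u_t=u_t/\|u_t\|,\qquad G_U(s,t)=\langle u_s,u_t\rangle,\qquad\rho_U(s,t)=|\langle\bar u_s,\bar u_t\rangle| .
\]
We shall use four facts.
\begin{itemize}
\item[(F1)] If $U$ is finite, $(u_t)$ is the basis dual to $(e_x)$, and $G_U$ is the inverse of the submatrix $A[U,U]$. It is therefore invariant under translations and reflections of $U$. For every $U$, $G_{U\cap[0,L]}\to G_U$ as $L\to\infty$.
\item[(F2)] By the Schur complement formula,
\[
G_{U\setminus\{x\}}(s,t)=G_U(s,t)-G_U(s,x)G_U(x,t)/G_U(x,x).
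\]
In particular, deleting $x$ multiplies $G_U(t,t)$ by $1-\rho_U(t,x)^2$.
\item[(F3)] $G_U(t,t)=\sup H(t)^2/\|\nabla^kH\|^2$, the supremum being over $H\neq0$ with finite support in $U$. This holds because $\langle g_t,\nabla^kH\rangle=H(t)$.
\item[(F4)] If $U=\N\setminus R$ with $R$ finite, then $g_t-u_t$ is the projection of $g_t$ on $E_R=\operatorname{span}\{g_s:s\in R\}$. Indeed, a sequence of $L^2(\N)$ orthogonal to all $e_x$, $x\in U$, differs from an element of $E_R$ by a polynomial, which must be zero.
\end{itemize}
A \emph{cell} is a finite set $I\subset U$ such that $\rho_U\geq1/2$ on $I\times I$.

Finally, for a closed convex cone $T$,
\begin{equation}\label{cone}
\|\Pi_T\xi\|^2=\sup_{f\in T}\big(2\langle\xi,f\rangle-\|f\|^2\big).
\end{equation}

\subsection{Properties of the estimators}

\subsubsection{Proof of Theorem \ref{th.oracle}: Oracle inequality}

Let $S$ be the set of knots of $q$, $N_0=s_q+1$ and $\xi=\tilde p-p$. The set $\bar S$ and the function $d$ are the same for all $N\geq N_0$. Let $U=\N\setminus\bar S$.

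\paragraph{Reduction to cells.}
As in \cite[Proposition 2.1]{bellec}, the inequality $\langle\tilde p-\hat p,q-\hat p\rangle\leq0$ can be written
\begin{equation}\label{basic}
\|\hat p-p\|^2\leq\|q-p\|^2+2\langle\xi,\hat p-q\rangle-\|\hat p-q\|^2 .
\end{equation}
The sequence $\hat p-q$ belongs to the closure of $\bigcup_NT(S,N)$. Both statements also hold for $\hat p^*$.

Consider a partition of $U\cap[0,N]$ into cells $I$. By (F4), every $f\in T(S,N)$ has the form $f_0+\sum_tb_t\bar u_t$, where $t$ runs over $U\cap[0,N]$, $b_t\geq0$, and $f_0\in E_{\bar S}$ is orthogonal to all $\bar u_t$. Between two points of $U\cap[0,N]$, the set $\bar S$ consists of complete pairs. Lemma \ref{l.tp}(a) thus gives $\langle\bar u_s,\bar u_t\rangle\geq0$. Therefore
\[
\|f\|^2\geq\|f_0\|^2+\frac12\sum_I\Big(\sum_{t\in I}b_t\Big)^2 .
\]
Inserting this in \eqref{cone} and maximizing each term separately, we get, for every $\xi$,
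\begin{equation}\label{cells}
\|\Pi_{T(S,N)}\xi\|^2\leq\|\Pi_{E_{\bar S}}\xi\|^2+2\sum_I\max_{t\in I}\langle\xi,\bar u_t\rangle^2 .
\end{equation}

\paragraph{Moments of the noise.}
For $f\in L^2(\N)$, put $M(f)=\min(v\|f\|^2,\|f\|_\infty^2)$. Both $V=\Var f(X_1)$ and $\|f\|_\infty^2/n$ are at most $M(f)$. Hence $\E\|\Pi_{E_{\bar S}}\xi\|^2\leq rv/n$, and
\begin{equation}\label{moment}
\E\langle\xi,f\rangle^4\leq\frac{3V^2}{n^2}+\frac{4\|f\|_\infty^2V}{n^3}\leq\frac{7M(f)^2}{n^2}.
\end{equation}

\paragraph{Distant splines.}
Let $t_0=\lceil36r(N_0+k)/v\rceil$ and $t>2^jt_0$, with $j\geq0$. Put $\epsilon^2=4r(N_0+k)/t$, so that $\epsilon^2\leq2^{-j}v/9$. Delete the points of $\bar S$ from $\N$ one at a time. By (F2) and Lemma \ref{l.upper}, $\|u_t\|^2\geq(1-\epsilon^2)\|g_t\|^2$, that is, $\|g_t-u_t\|\leq\epsilon\|g_t\|$. Lemma \ref{l.upper} with $U=\N$ also gives $\|g_t\|_\infty=\langle g_0,g_t\rangle\leq\epsilon\|g_t\|$. Consequently
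\begin{equation}\label{far}
\|\bar u_t\|_\infty\leq\frac{2\epsilon}{\sqrt{1-\epsilon^2}}\leq2^{-j/2}\sqrt v .
\end{equation}

\paragraph{Counting the cells.}
Let $d_0=d(N_0)$. The argument used for \eqref{theta} gives $3d(t)\geq d_0+t-N_0$ for $t>N_0$, and $\log(1+N_0/d_0)\leq D_k(q)$. Since $d_0\geq k/2$, for $N\geq N_0$ we have
\[
D_k(S,N)\leq D_k(q)+3\log\Big(1+\frac N{d_0}\Big)\leq CD_k(q)+3\log\Big(1+\frac N{N_0+k}\Big).
\]
Put $D=D_k(q)+\log(1/v)$. By Lemma \ref{l.count}, $U\cap[0,t_0]$ splits into at most $CD$ cells, and $U\cap(2^jt_0,2^{j+1}t_0]$ into at most $C(D+j)$ cells.

By \eqref{moment} and \eqref{far}, Lemma \ref{l.chain} applies to the variables $7^{-1/4}(n/v)^{1/2}\langle\xi,\bar u_t\rangle$. We may take $\eta=1$ on the cells of $[0,t_0]$, and $\eta=2^{-j/2}$ on those of $(2^jt_0,2^{j+1}t_0]$. For every $N\geq N_0$, the expectation of \eqref{cells} is thus at most
\[
\frac{Cv}n\Big(r+D+\sum_{j\geq0}2^{-j/2}(D+j)\Big)\leq\frac{CvD}n .
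\]
We conclude by \eqref{basic}, \eqref{cone} and monotone convergence as $N\to\infty$.

\subsubsection{Proof of Theorem \ref{th.lower}: Lower bound}

Let $h_1,\ldots,h_M$ belong to a closed convex cone $T$, and suppose that their Gram matrix has operator norm at most $B$. Let $W$ be a centered Gaussian vector. Taking $f=B^{-1}\sum_j\langle W,h_j\rangle_+h_j$ in \eqref{cone} gives
\begin{equation}\label{bessel}
\E\|\Pi_TW\|^2\geq\frac1{2B}\sum_{j=1}^M\E\langle W,h_j\rangle^2 .
\end{equation}

Put $w_0=N/k\geq m$. Let $S\subset\{0,\ldots,N\}$ contain $N$, with $|S|\leq m$. Choose a mixture $p$ of the $Q^k_s$, $s\in S$, with positive weights and such that $\frac23Q^k_N\leq p\leq\frac43Q^k_N$. By \eqref{shape},
\[
\|p\|^2\leq p(0)\leq\min(2/3,2/w_0),\qquad p(i)\geq p(0)/4\quad\text{for }i\leq w_0/2 .
\]

Let $\mathcal C$ be the closure of $\mathcal P^k$, or that of $\mathcal S^k$ in the case of $\hat p^*$. The convex sets $\sqrt n(\mathcal C-p)$ increase with $n$, and the closure $T$ of their union is a cone. The projections on these sets are $1$-Lipschitz and converge pointwise to $\Pi_T$. Hence $\sqrt n(\hat p-p)$ converges in law to $\Pi_TW$, where $W$ is centered Gaussian and $\E\langle W,h\rangle^2=\Var h(X_1)$. By Fatou's lemma it suffices to bound $\mathcal R=\E\|\Pi_TW\|^2$ from below.

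For every $f\in T(S,N)$, the sequence $h=f-(\sum_if(i))p$ belongs to $T$. For $f=\delta_0$ we have $\|h\|^2\leq2$, $h(0)\geq1/3$ and $h\leq0$ elsewhere. Thus $\Var h(X_1)\geq p(0)/27$, and $\mathcal R\geq cp(0)$.

Suppose now that $f_1,\ldots,f_M\in T(S,N)$ have a Gram matrix of norm at most $6$, and that
\[
\sum_j\|f_j\|_1^2\leq Cw_0,\qquad\sum_{i\leq w_0/2}f_j(i)^2\geq\frac1{16}\quad\text{for all }j .
\]
The corresponding $h_j$ have a Gram matrix of norm at most $C$, and
\[
\Var h_j(X_1)\geq\tfrac12\Var f_j(X_1)-\|f_j\|_1^2p(0)^2\geq\frac{p(0)}{128}-2\|f_j\|_1^2p(0)^2 .
\]
By \eqref{bessel}, $\mathcal R\geq p(0)(cM-C)$. Together with $\mathcal R\geq cp(0)$, this gives $\mathcal R\geq cp(0)(1+M)$. We apply this to three families.
\begin{enumerate}
\item Take $S=\{0,\ldots,m-2\}\cup\{N\}$ and the sequences $\delta_i$, $0\leq i<\lfloor m/2\rfloor$. Then $M=\lfloor m/2\rfloor$.
\item Take $S=\{N\}$ and the bumps of Lemma \ref{l.bump}(b) with widths $4^i\leq w_0$. Then $M\geq\log_4w_0$.
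\item Suppose that $m\geq2k$ and $w_0\geq8m$. Put $a=\lfloor(m-1)/k\rfloor\geq m/(2k)$ and $\ell=\lfloor w_0/(4a)\rfloor>k$. Let $S$ consist of $N$ and of the runs $\{j\ell-k,\ldots,j\ell-1\}$, $1\leq j\leq a$. Take the same bumps, with widths $4^i<\ell/k$, translated by $j\ell$ and extended by zero on the left. The translation creates new non-zero $k$-th differences only on the $j$-th run, so these sequences are in $T(S,N)$. Their supports lie in $[0,w_0/2]$ and are disjoint for distinct $j$. Here $M\geq\frac m{2k}\log_4\frac{w_0}{8m}$.
\end{enumerate}
If $m<2k$, then $\bar D_k(m,N)\leq1+m+3\log(1+w_0)$. In all cases,
\[
\bar D_k(m,N)\leq1+m+\log(1+w_0)+\frac mk\log\frac{w_0}{8m}+\frac mk\log(16k),
\]
and the last term is at most $3m$. One of the families therefore satisfies $1+M\geq c\bar D_k(m,N)$.

\subsubsection{Proof of Theorem \ref{th.cm}: Complete monotony}

The closed convex sets $\overline{\mathcal S^k}$ decrease. The projections of $\tilde p$ on them therefore converge in $L^2(\N)$ to $\hat p^\infty$.

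For $a\geq0$, $Q^k_{\lfloor ka\rfloor}$ converges pointwise, hence in $L^1(\N)$, to the geometric distribution with mean $a$. Replacing each component of $q$ in this way gives $q_k\in\mathcal P^k$ with $q_k\to q$. It has at most $m$ knots, and $s_{q_k}\leq k\mu$. By Property \ref{p.D}, $\limsup_kD_k(q_k)\leq C(m+\log(1+\mu))$. We apply Theorem \ref{th.oracle} to $\hat p^*$ and $q_k$, and then Fatou's lemma.

\subsubsection{Proof of Theorem \ref{th.dim}: Statistical dimension}

The proof of \eqref{cells} is valid for all $S$ and $N$. For a standard Gaussian $\xi$, its first term has expectation $r\leq2m$. Each cell contributes at most $C$ by Lemma \ref{l.chain}. Both upper bounds then follow from Lemma \ref{l.count}.

The cone $T=T(S,N)$ contains a half-line and a subspace of dimension $m$. Hence
\begin{equation}\label{triv}
\sdim T\geq\max(m,1/2).
\end{equation}
If $m<k$, apply \eqref{bessel} to the bumps of Lemma \ref{l.bump}(b) with widths $4^i\leq N/k$. With \eqref{triv} and \eqref{additive}, this gives the lower bound.

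If $m\geq k$, take all the bumps of Lemma \ref{l.bump}(c). They form two families for each block, and each family has a Gram matrix of norm at most $6$. An integer belongs to at most four of the intervals $[y_{j-2},y_{j+1}]$. The Gram matrix of all the bumps thus has norm at most $48$. The family attached to the endpoint $y$ of the $j$-th block has at least $\log_4(1+L_j/d(y))-\log_4(128k)$ elements. Since $J\leq3m/k$, \eqref{bessel} gives
\[
\sdim T\geq c\Theta-CJ\log(128k)\geq c\Theta-Cm .
\]
We conclude by \eqref{theta} and \eqref{triv}.

\subsubsection{Proof of Corollary \ref{c.reg}: Risk and number of knots}

For $q\in K$, let $T_q$ be the tangent cone at $q$. The inequalities \eqref{basic} and \eqref{cone} give
\begin{equation}\label{gaussoracle}
\E\|\hat\theta-\theta\|^2\leq\|q-\theta\|^2+\sigma^2\sdim T_q .
\end{equation}
As $\sigma\to0$, $(\hat\theta-\theta)/\sigma$ converges to $\Pi_{T_\theta}\xi$, and its norm is at most $\|\xi\|$ (see also \cite{OH}). The first point follows from Theorem \ref{th.dim}.

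For the second point we may take $\sigma=1$. The divergence of $\Pi_K$ is almost everywhere the dimension of the face containing the projection. Stein's formula then gives $\E\,m(\hat\theta)=\E\langle\xi,\hat\theta-q\rangle$ for every fixed $q$ (Meyer and Woodroofe \cite{MW}). Since $\|\hat\theta-\theta\|^2\leq\langle\xi,\hat\theta-\theta\rangle$, the risk is at most $\E\,m(\hat\theta)$.

The infimum in the statement is at most $\|\hat\theta-\theta\|^2+m(\hat\theta)$, hence at most $2\E\,m(\hat\theta)$. Moreover $\xi-(\hat\theta-\theta)$ lies in the polar cone of $K$, so that $\|\hat\theta-\theta\|\geq\|\Pi_K\xi\|$. Thus $\E\,m(\hat\theta)\geq\sdim K\geq c(1+\log(1+N/k))$.

Conversely, for $q\in K$, \eqref{cone} and \eqref{gaussoracle} give
\[
2\E\,m(\hat\theta)\leq\sdim T_q+\E\|\hat\theta-q\|^2\leq3\sdim T_q+4\|q-\theta\|^2 .
\]
We conclude by Theorem \ref{th.dim} and \eqref{additive}.

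\subsection{Proof of Property \ref{p.D}}\label{pf.D}

The bound $d(t)\leq t+k+1$ gives $\Lambda\geq\log(1+\frac{N+1}{k+1})$, which implies the first point.

Since $d\geq k/2$ and $\sum_jL_j=N+2$, concavity gives $\Theta\leq2J\log(1+\frac{2N+4}{kJ})$. This expression increases with $J$, and $J\leq1+2m/k$. With \eqref{theta} we obtain $D_k(S,N)\leq C\bar D_k(m,N)$.

For $m<k$, the reverse inequality follows from the first point. For $m\geq k$, put $a=\lfloor m/k\rfloor$ and $\ell=\lfloor(N+1)/a\rfloor\geq k$. Choose $S$ containing the runs $\{j\ell,\ldots,j\ell+k-1\}$, $0\leq j<a$. Then $d(j\ell+i)\leq i+k$ for $i\geq0$, so that
\[
\Lambda\geq a\log(1+\ell/k)\geq\frac m{2k}\log\Big(1+\frac N{2m}\Big).
\]
This proves the second point.

For the third point, suppose first that $d(t)\leq t+1$. The interval $(t-d(t),t+d(t))$ then contains at least three points of $\bar S$, and so it meets two pairs. Hence $2d(t)\geq\kappa N/m$. If instead $d(t)>t+1$, then $3d(t)\geq t+k+1$. Summing over $t$ gives the result.

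\subsection{Proofs of the technical lemmas}\label{s.lemmas}

We state the seven lemmas together and then prove them in order.

\begin{Lemme}\label{l.tp}
Let $U\subset\N$, and let $s\leq x\leq t$ be points of $U$.
\begin{itemize}
\item[(a)] If $[s,t]\setminus U$ contains an even number of integers, then $G_U(s,t)\geq0$.
\item[(b)] $\rho_U(s,t)\leq\rho_U(s,x)\rho_U(x,t)$.
\item[(c)] If $U'$ is the intersection of $U$ with an interval containing $s$ and $t$, then $|G_{U'}(s,t)|\leq|G_U(s,t)|$.
\item[(d)] For $0<a<1$, the set $U\cap[s,t]$ splits into at most $1+\log\rho_U(s,t)/\log a$ groups of successive points, with $\rho_U\geq a$ inside each group.
\end{itemize}
\end{Lemme}

\begin{Lemme}\label{l.upper}
For $U\subset\N$ and $s,t\in U$,
\[
\rho_U(s,t)\leq\frac{\sqrt{(2s+k)(2t+k)}}{s+t+k}\leq2\sqrt{\frac{2s+k}{2t+k}} .
\]
\end{Lemme}

\begin{Lemme}\label{l.corner}
Let $L\geq1$, let $R\subset\{1,\ldots,L-1\}$ have $r\leq k-1$ points, and let $U=\{0,\ldots,L\}\setminus R$. Then
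\[
\frac{|G_U(0,L)|}{G_U(0,0)}\geq\frac{k-r}{L+k}\prod_{s\in R}\Big(\frac{s+k-r}{s}\cdot\frac{L-s}{L-s+k}\Big).
\]
\end{Lemme}

\begin{Lemme}\label{l.local}
Let $U=\N\setminus\bar S$ and $x\in U$. If $U'\subset U$ contains all the points of $U$ at distance less than $d(x)/5$ from $x$, then $G_U(x,x)\leq e^{Ck}G_{U'}(x,x)$.
\end{Lemme}

\begin{Lemme}\label{l.count}
Let $U=\N\setminus\bar S$ and $r=|\bar S|$. The set $U\cap[0,N]$ splits into at most $CD_k(S,N)$ cells. If $r\leq k/2$, it splits into at most $C(1+r^2/k+\log(1+N/k))$ cells.
\end{Lemme}

\begin{Lemme}\label{l.chain}
Let $I$ be a cell on which $G_U\geq0$, and let $0<\eta\leq1$. Let $(Y_t)_{t\in I}$ be random variables such that $\E Y_t^4\leq\eta^4$ and $\E(Y_s-Y_t)^4\leq\|\bar u_s-\bar u_t\|^4$. Then $\E\max_{t\in I}Y_t^2\leq C\eta$.
\end{Lemme}

We call \emph{bump of width $w$} a sequence $f$ such that $\|f\|_\infty\leq w^{-1/2}$, $\|f\|_1\leq2w^{1/2}$, and $|f|\geq w^{-1/2}/2$ at $w/4$ points or more. In particular $\|f\|^2\geq1/16$.

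\begin{Lemme}\label{l.bump}
Put $y_{-1}=y_0$ and $y_{J+1}=y_J$.
\begin{itemize}
\item[(a)] Bumps whose widths are distinct powers of $4$ have a Gram matrix of norm at most $6$.
\item[(b)] For an integer $w\geq1$, the sequence $g_{kw}/(g_{kw}(0)\sqrt w)$ is a bump of width $w$. It is at least $w^{-1/2}/2$ on $[0,w/2]$.
\item[(c)] Let $1\leq j\leq J$ and $y\in\{y_{j-1},y_j\}$. Let $w$ be a power of $4$ with $16d(y)\leq w\leq L_j/k$. Then $T(S,N)$ contains a bump of width $w$ supported in $[y_{j-2},y_{j+1}]$.
\end{itemize}
\end{Lemme}

\paragraph{Proof of Lemma \ref{l.tp}}
By (F1) we may assume in (a)--(c) that $U$ is finite. The matrix $\big(\binom{2k}{k+x-y}\big)_{x,y\in\Z}$ is a product of non-negative bidiagonal matrices. All its minors are therefore non-negative (see \cite{karlin}). If $x$ is the $i$-th point of $U$, put $\varepsilon_x=(-1)^{x-i}$. By Jacobi's formula for the minors of an inverse, all minors of $(\varepsilon_s\varepsilon_tG_U(s,t))$ are non-negative. The minors of order one give (a). The minor with rows $s,x$ and columns $x,t$ gives (b).

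Deleting the first or the last point of $U$ does not change $\varepsilon_s\varepsilon_t$. By (F2), it subtracts a non-negative number from $\varepsilon_s\varepsilon_tG_U(s,t)$, which remains non-negative. Repeating this proves (c).

For (d), go through $U\cap[s,t]$ from left to right. Start a new group at the first point whose correlation with the first point of the current group is less than $a$. By (b), $\rho_U\geq a$ inside each group, and if there are $M$ groups then $\rho_U(s,t)\leq a^{M-1}$.

\paragraph{Proof of Lemma \ref{l.upper}}
Assume again that $U$ is finite. Let $\Omega$ be the multiplication by $2i+k$. For $H$ supported in $U$, put $F=\nabla^{k-1}H$. The discrete Leibniz rule gives
\[
\nabla^k(\Omega H)(i)=2i\,\nabla F(i)+k\big(F(i)+F(i-1)\big).
\]
Multiply by $\nabla F(i)$ and sum over $i$. The second term telescopes, so that
\[
\langle\nabla^k(\Omega H),\nabla^kH\rangle=2\sum_{i\geq0}i\,(\nabla F(i))^2\geq0 .
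\]
Hence $\Omega A[U,U]+A[U,U]\Omega$ is positive semidefinite. Multiplying on both sides by $G_U$ shows that the matrix $\big((s+t+k)G_U(s,t)\big)$ is positive semidefinite too. Its principal minors of order two give the result.

\paragraph{Proof of Lemma \ref{l.corner}}

\emph{Step 1: an exact formula.}
Let $(y)_a=y(y+1)\cdots(y+a-1)$, and let $h_a(1^j)$ be the coefficient of $z^a$ in $(1-z)^{-j}$. For integers $\gamma,\zeta\geq0$, define matrices indexed by $0\leq i,j<L$:
\[
M^{\gamma,\zeta}(i,j)=(-1)^{i-j}\binom{\gamma+\zeta}{\zeta+i-j},\qquad\Gamma_\gamma=\operatorname{diag}\big((i+1)_\gamma\big).
\]
The Duduchava--Roch formula \cite[Chapter 6]{BS} states that
\[
\Gamma_\zeta\,M^{\gamma,\zeta}\,\Gamma_\gamma=M^{\gamma,0}\,\Gamma_{\gamma+\zeta}\,M^{0,\zeta}.
\]
The matrices $M^{\gamma,0}$ and $M^{0,\zeta}$ are triangular with unit diagonal. Taking determinants, we find
\[
\frac{\det M^{k-1,k+1}}{\det M^{k,k}}=\prod_{y=1}^L\frac{y+k-1}{y+k}=\frac k{L+k}.
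\]
A Toeplitz matrix and its inverse are invariant under $(i,j)\mapsto(L-1-j,L-1-i)$. Inverting the formula and using this symmetry, we get
\begin{equation}\label{DR}
(M^{\gamma,\zeta})^{-1}(s,t)=(L-s)_\zeta(L-t)_\gamma\sum_{x=0}^{L-1}\frac{h_{s-x}(1^\gamma)\,h_{t-x}(1^\zeta)}{(L-x)_{\gamma+\zeta}} .
\end{equation}
Now $A(i+1,j)=-M^{k-1,k+1}(i,j)$ and $A(i+1,j+1)=M^{k,k}(i,j)$. By Cramer's rule and Jacobi's formula,
\begin{align*}
\frac{|G_U(0,L)|}{G_U(0,0)}&=\frac{|\det A[U\setminus\{0\},U\setminus\{L\}]|}{\det A[U\setminus\{0\},U\setminus\{0\}]}\\
&=\frac k{L+k}\cdot\frac{\big|\det\big((M^{k-1,k+1})^{-1}[R,R-1]\big)\big|}{\det\big((M^{k,k})^{-1}[R-1,R-1]\big)} .
\end{align*}
This proves the lemma if $r=0$. Otherwise, for a set $X\subset\{0,\ldots,L-1\}$ with $r$ points, put $\omega(X)=\prod_{x\in X}1/(L-x)_{2k}$ and
\[
\Phi_j(X)=\det\big(h_{s-1-x}(1^j)\big)_{s\in R,x\in X},\qquad\Psi_j(X)=\det\big(h_{s-x}(1^j)\big)_{s\in R,x\in X}.
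\]
We apply the Cauchy--Binet formula to \eqref{DR}. Since $(y)_{k+1}(y+1)_{k-1}/(y+1)_k^2=y/(y+k)$, this gives
\begin{equation}\label{exact}
\frac{|G_U(0,L)|}{G_U(0,0)}=\frac k{L+k}\Big(\prod_{s\in R}\frac{L-s}{L-s+k}\Big)\frac{\sum_X\omega(X)\Phi_{k+1}(X)\Psi_{k-1}(X)}{\sum_X\omega(X)\Phi_k(X)^2}.
\end{equation}

\emph{Step 2: comparison term by term.}
Write $R=\{s_1>\cdots>s_r\}$ and $X=\{x_1>\cdots>x_r\}$. Define partitions by $\lambda_i=s_i-r+i$ and $\mu_i=x_i-r+i$. For a partition $\nu$ with $r$ positive parts, let $\nu^-=(\nu_1-1,\ldots,\nu_r-1)$. We denote Schur functions by $\mathsf s$ and use their standard properties \cite[Chapter I]{macdonald}.

By the Jacobi--Trudi identity, $\Psi_j(X)=\mathsf s_{\lambda/\mu}(1^j)$ and $\Phi_j(X)=\mathsf s_{\lambda^-/\mu}(1^j)$. The Littlewood--Richardson coefficients $c^\lambda_{\mu\nu}$ are non-negative and vanish unless $\nu\subset\lambda$. They satisfy $c^{\lambda^-}_{\mu\nu^-}=c^\lambda_{\mu\nu}$, because $\mathsf s_\nu=z_1\cdots z_r\,\mathsf s_{\nu^-}$ in $r$ variables. Therefore
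\[
\Psi_j(X)=\sum_\nu c^\lambda_{\mu\nu}\mathsf s_\nu(1^j),\qquad\Phi_j(X)=\sum_{\nu:\,\nu_r\geq1}c^\lambda_{\mu\nu}\mathsf s_{\nu^-}(1^j).
\]
Put $\ell_i=\nu_i+r-i$. For $j\geq r$, the hook-content formula reads
\[
\mathsf s_\nu(1^j)=\prod_{i<i'}(\ell_i-\ell_{i'})\prod_{i=1}^r\frac{(\ell_i+j-r)!}{\ell_i!\,(j-i)!}.
\]
If $\nu\subset\lambda$ and $\nu_r\geq1$, then $1\leq\ell_i\leq s_i$. As $k-1\geq r$, we obtain
\[
\frac{\mathsf s_{\nu^-}(1^{k+1})\,\mathsf s_\nu(1^{k-1})}{\mathsf s_{\nu^-}(1^k)^2}=\prod_{i=1}^r\frac{(k-i)(\ell_i+k-r)}{(k+1-i)\,\ell_i}\geq\frac{k-r}k\prod_{s\in R}\frac{s+k-r}s=:b .
\]
The number $b$ does not depend on $\nu$. The Cauchy--Schwarz inequality thus gives $\Phi_{k+1}(X)\Psi_{k-1}(X)\geq b\,\Phi_k(X)^2$ for every $X$. Inserting this in \eqref{exact} proves the lemma.

\paragraph{Proof of Lemma \ref{l.local}}
Put $d=d(x)$ and $I=(x-d,x+d)$. Let $H$ have finite support in $U$, and let
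\[
F(y)=\sum_jH(j)\frac{\sin\pi(y-j)}{\pi(y-j)},\qquad y\in\R .
\]
We have $|\vartheta|\leq\frac\pi2|1-e^{i\vartheta}|$ on $[-\pi,\pi]$. Plancherel's formula therefore gives $a:=\|F^{(k)}\|_{L^2(\R)}\leq(\pi/2)^k\|\nabla^kH\|$.

The function $F$ vanishes on $Z$, so it has at least $k$ zeros in $I$. By Rolle's theorem, $F^{(k-i)}$ has at least $i$ zeros in $I$ for $1\leq i\leq k$. In particular $\sup_I|F^{(k-1)}|\leq a\sqrt{2d}$. The remainder formula for interpolation at $i-1$ zeros of $F^{(k-i)}$ then gives
\[
\|F^{(k-i)}\|_{L^2(I)}\leq\frac{(2d)^i}{(i-1)!}\,a .
\]

Let $\chi(y)=\cos^k\big(5\pi(y-x)/(2d)\big)$ for $|y-x|<d/5$, and $\chi(y)=0$ otherwise. Then $\chi^{(k-1)}$ is Lipschitz, and $|\chi^{(i)}|\leq(8k/d)^i$ almost everywhere for $i\leq k$. By the Leibniz rule,
\[
\|(\chi F)^{(k)}\|_{L^2(\R)}\leq a\Big(1+\sum_{i=1}^k\binom ki\frac{(16k)^i}{(i-1)!}\Big)\leq e^{Ck}a .
\]

The restriction $H'$ of $\chi F$ to the integers is supported in $U'$, and $H'(x)=H(x)$. Moreover $\nabla^kH'(j)=\int\beta(j-y)(\chi F)^{(k)}(y)\,dy$, where $\beta$ is the density of a sum of $k$ independent uniform variables on $[0,1]$. Since $\sum_j\beta(j-y)=1$ almost everywhere, Jensen's inequality gives $\|\nabla^kH'\|\leq\|(\chi F)^{(k)}\|_{L^2(\R)}$. We conclude by (F3).

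\paragraph{Proof of Lemma \ref{l.count}}
Let $V\subset\N$ be finite, with first point $a$ and last point $b$. By (F1) and $\|g_0\|=1$, we have $G_V(b,b)\leq1$. Therefore
\begin{equation}\label{ends}
\rho_V(a,b)\geq\frac{|G_V(a,b)|}{G_V(a,a)}\sqrt{G_V(a,a)} .
\end{equation}

\emph{Case 1: $r\leq k/2$.}
After a translation to the left, we may assume that $U=\N\setminus R$, with $0\notin R$ and $|R|\leq r$. Deleting the points of $R$ one at a time, we get from (F2) and Lemma \ref{l.upper}
\[
G_U(0,0)\geq\prod_{s\in R}\Big(1-\frac{k(2s+k)}{(s+k)^2}\Big)=\prod_{s\in R}\Big(\frac s{s+k}\Big)^2 .
\]
Fix $t\in U$. Let $L$ be even and large, and put $V=U\cap[0,L]$. We apply Lemma \ref{l.tp}(b), and then Lemma \ref{l.upper} to $V$ and to its reflection:
\[
\rho_V(0,L)\leq\rho_V(0,t)\,\rho_V(t,L/2)\,\rho_V(L/2,L)\leq\rho_V(0,t)\,\frac{4\sqrt{k(2t+k)}}{L+k}.
\]
Bound the left-hand side from below by \eqref{ends} and Lemma \ref{l.corner}, and let $L\to\infty$. This gives
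\[
4\sqrt{k(2t+k)}\,\rho_U(0,t)\geq(k-r)\prod_{s\in R}\frac{s+k-r}{s+k}\geq k\Big(1-\frac rk\Big)^{r+1}\geq k\,e^{-2r(r+1)/k}.
\]
Lemma \ref{l.tp}(d) now yields the second assertion. The first follows by Property \ref{p.D}.

\emph{Case 2: $r>k/2$.}
We begin with a local bound. Let $\alpha<\beta$ be integers such that $(\alpha,\beta)$ contains at most $k-1$ points of $Z$. Let $s<t$ be points of $V=U\cap(\alpha,\beta)$. Suppose that each $x\in\{s,t\}$ is at distance at least $d(x)/5$ from both $\alpha$ and $\beta$. We claim that
\begin{equation}\label{localcorr}
\rho_U(s,t)\geq e^{-Ck}\,\frac{\sqrt{(s-\alpha)(\beta-t)}}{\beta-\alpha}.
\end{equation}
Let $a\leq\alpha+k$ and $b\geq\beta-k$ be the first and last points of $V$. Taking $H=\delta_a$ in (F3) gives $G_V(a,a)\geq4^{-k}$. In Lemma \ref{l.corner}, the product of the factors $(L-s)/(L-s+k)$ is at least $\prod_{i=1}^{k}i/(i+k)\geq4^{-k}$. By \eqref{ends},
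\[
\rho_V(a,b)\geq\frac{8^{-k}}{b-a+k}\geq\frac{8^{-k}}{k(\beta-\alpha)}.
\]
After translation and reflection, Lemma \ref{l.upper} gives
\[
\rho_V(a,s)\leq2\sqrt{k/(s-\alpha)},\qquad\rho_V(t,b)\leq2\sqrt{k/(\beta-t)}.
\]
Since $\rho_V(a,b)\leq\rho_V(a,s)\rho_V(s,t)\rho_V(t,b)$, the bound \eqref{localcorr} holds for $\rho_V$. By Lemma \ref{l.tp}(c) and Lemma \ref{l.local}, $\rho_U(s,t)\geq e^{-Ck}\rho_V(s,t)$. The claim is proved.

For $0\leq j\leq J$, let $P_j=\{x\in U:|x-y_j|\leq d(y_j)/4\}$. If $d(y_j)<4$, this set has at most one point. Otherwise take $\alpha=y_j-d(y_j)+1$ and $\beta=y_j+d(y_j)-1$. By the minimality of $d(y_j)$, the interval $(\alpha,\beta)$ contains at most $k-1$ points of $Z$. Every $x\in P_j$ is at distance at least $d(y_j)/2\geq d(x)/5$ from $\alpha$ and $\beta$. By \eqref{localcorr} and Lemma \ref{l.tp}(d), $P_j$ splits into at most $Ck$ cells.

Consider next the points $x$ of $U\cap(y_{j-1},y_j)$ outside $P_{j-1}\cup P_j$. For both endpoints $y$ we have $d(x)\leq d(y)+|x-y|\leq5|x-y|$. So \eqref{localcorr} applies with $\alpha=y_{j-1}$ and $\beta=y_j$. On this set it gives
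\[
\rho_U\geq e^{-Ck}\sqrt{d(y_{j-1})d(y_j)}\big/(4L_j).
\]
We apply Lemma \ref{l.tp}(d) again and sum over $j$. The set $U\cap[0,N]$ is then covered by at most $C(kJ+\Theta)$ cells. A subset of a cell is a cell, so the cover yields a partition. Finally $kJ\leq k+r\leq6m$, and $\Theta\leq2\Lambda+4$ by \eqref{theta}.

\paragraph{Proof of Lemma \ref{l.chain}}
On $I$ we have $\|\bar u_s-\bar u_t\|^2=2(1-\rho_U(s,t))$. For $j\geq0$, apply Lemma \ref{l.tp}(d) with $a=\exp(-4^{-j}/2)$. It splits $I$ into at most $3\cdot4^j$ groups of successive points, each of diameter at most $2^{-j}$. Let $\pi_j(t)$ be the first point of the group of $t$. The vectors $\bar u_t$ are distinct, so $\pi_j(t)=t$ for $j$ large.

The pair $(\pi_j(t),\pi_{j-1}(t))$ takes at most $6\cdot4^j$ values. The corresponding increments of $Y$ have $L^4$-norm at most $3\min(2^{-j},\eta)$. The maximum of $M$ variables has $L^4$-norm at most $M^{1/4}$ times the largest of their $L^4$-norms. Writing $Y_t$ as $Y_{\pi_0(t)}$ plus its increments, we obtain
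\[
\big(\E\max_{t\in I}Y_t^4\big)^{1/4}\leq C\sum_{j\geq0}2^{j/2}\min(2^{-j},\eta)\leq C\sqrt\eta .
\]

\paragraph{Proof of Lemma \ref{l.bump}}
If $f$ and $f'$ have widths $4^i\leq4^{i'}$, then $|\langle f,f'\rangle|\leq\|f\|_1\|f'\|_\infty\leq2\cdot2^{i-i'}$. Summing along a row of the Gram matrix gives (a). Point (b) follows from \eqref{shape}.

For (c), put $d=d(y)$. Call an integer \emph{free} if it is negative or belongs to $S$. Group the negative integers into the pairs $\{-2,-1\},\{-4,-3\},\ldots$ The interval $(y-d,y+d)$ contains $k$ points of $Z$, so it meets at least $\lceil k/2\rceil$ pairs. Keep the first $\lceil k/2\rceil$ of these pairs. Their left elements are free, pairwise non-adjacent, and lie in $[y-d,y+d]$.

\emph{The case $y=y_{j-1}$.}
Name these left elements $\tau_k>\tau_{k-2}>\cdots$. Complete them to $\tau_1<\cdots<\tau_k$ by setting $\tau_{l-1}=\tau_l-1$ for $l\geq2$ with $k-l$ even. Put $o=y-d-1$ and $t=o+kw$. Then $o\leq\tau_1$ and $\tau_k\leq y+d<t<y_j$.

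Let $\mathcal L_1,\ldots,\mathcal L_k$ be the Lagrange polynomials of the nodes $\tau_l$. Define on $\Z$
\[
B=g_t-\sum_{l=1}^k\mathcal L_l(t)\,g_{\tau_l}.
\]
The sign of $\mathcal L_l(t)$ is $(-1)^{k-l}$, so negative coefficients occur only at free points. The restriction of $B$ to $\N$ is thus in $T(S,N)$.

The number $B(i)$ is the interpolation error at $t$ of the function $\phi:x\mapsto g_x(i)$. It vanishes for $i\leq\tau_1$, because $\phi$ is a polynomial of degree $k-1$ on $x\geq i$. It equals $g_t(i)$ for $i>\tau_k$. For every $i$, in terms of divided differences,
\[
B(i)=\big([\tau_2,\ldots,\tau_k,t]\phi-[\tau_1,\ldots,\tau_k]\phi\big)\prod_{l=2}^k(t-\tau_l).
\]
A divided difference at integer nodes is a convex combination of divided differences of the same order at consecutive integers (see \cite{deboor}). Since $\Delta^{k-1}\phi$ takes only the values $0$ and $1$, both divided differences above lie in $[0,1/(k-1)!]$. Hence
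\[
|B(i)|\leq\frac{(t-o)^{k-1}}{(k-1)!}\leq g_t(o).
\]
By \eqref{shape}, $\sum_i|B(i)|\leq(2d+1+w)g_t(o)\leq2w\,g_t(o)$. Also $B\geq g_t(o)/2$ on $(y+d,o+w/2]$, which contains $w/2-2d-1\geq w/4$ points of $\N$. So $B/(g_t(o)\sqrt w)$ is a bump, supported in $[y-d,y_j]\cap\N$. For $j\geq2$, the interval $(y_{j-2},y_{j-1}]$ contains $k$ points of $Z$, so that $d\leq L_{j-1}$. This gives the assertion on the support.

\emph{The case $y=y_j$.}
Carry out the same construction on $\Z$ around $-y$, with the opposites of the chosen left elements. Put $\check B(i)=(-1)^kB(k-i)$. Then $\Delta^k\check B(x)=\Delta^kB(-x)$.

It follows that $(-1)^k\Delta^k\check B$ is non-zero at exactly $k+1$ points. These are $t'=y+d+1-kw>y_{j-1}$ and the first $k$ elements of the chosen pairs. It is negative only at left elements. These belong to $S$, because $y-d>y_{j-1}$.

All these points are at most $N$. Indeed, $N+1$ could be used only if $k$ is even and the last chosen pair is $\{N,N+1\}$. The interval $(y-d,y+d)$ would then contain at most $k-1$ points of $Z$, which is impossible.

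The sequence $\check B$ is supported in $[t',\min(N,y+d)]$. It therefore belongs to $T(S,N)$, and it is a bump after the same normalization. If $j\leq J-2$, then $[y_j,y_{j+1})$ contains $k$ points of $Z$, so that $y+d\leq y_{j+1}$. If $j\geq J-1$, then $N<y_{j+1}$. This completes the proof.

\end{document}
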